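# A Four-Moment Threshold for Learning a Sparse Linear Structural Equation Model from Linearly Mixed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the graph of a $p$-variable linear structural equation model (SEM) when the $n$ observations are unknown linear combinations of independent samples and the errors have a bounded $\alpha$-th moment, $\alpha>2$. The models have bounded sums of direct and total effects, error variances and edge weights of constant order, and satisfy the backward stepwise selection condition with a fixed margin. We prove that the minimax probability of error has exact order $\min\{1,\ p\min(n,p)^{1-\alpha/2}\}$, and that a polynomial-time $\ell_1$-regularized algorithm attains it. Thus, for large $p$, order $p^{2/(\alpha-2)}$ observations are necessary and sufficient if $\alpha>4$, and no number of observations suffices if $\alpha\le4$. The obstacle is the causal ordering: once it is given, $O(p^{2/(\alpha-1)})$ observations suffice for every $\alpha>3$. If the unknown mixing matrix is square and lower triangular, $O(\log p)$ observations recover the whole graph for every $\alpha>2$.

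**Keywords:** causal learning, dependent samples, heavy tails, linear structural equation model, minimax lower bound, $\ell_1$-regularization

## 1. Introduction

A linear SEM describes each variable as a linear function of its parents in a directed acyclic graph (DAG), plus an independent error. The DAG is identifiable when the error variances are equal (Peters and Bühlmann, 2014), and more generally under a backward stepwise selection condition (Ghoshal and Honorio, 2018; Park, 2020).

Park et al. (2021) turn the latter condition into an $\ell_1$-regularized algorithm. For errors with $4m$ moments and a moralized graph of degree $d$, they give the sufficient sample sizes $d^2p^{1/m}$ when the ordering is known and $d^2p^{2/m}$ when it is not. Their theory assumes independent samples. Their application, however, uses daily infection data that contain outliers and have been passed through a moving average, and they name dependence as a possible cause of wrong edges.

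Each of these difficulties is mild on its own. With independent samples, robust covariance estimators have logarithmic sample complexity under heavy tails (Avella-Medina et al., 2018). With Gaussian or elliptical data, the row space of the data matrix estimates the covariance up to scale, whatever invertible mixing has been applied to the samples (Shah et al., 2020).

We show that the two difficulties together are severe. We observe $X=AY$, where $Y$ has independent rows from the SEM and $A$ is unknown. Under Assumptions 1–4 below, for large $p$ and a small fixed error probability, the required number of observations is as follows.

| Mixing matrix $A$ | Ordering | Number of observations |
|---|---|---|
| any, of full row rank | unknown | $\Theta(p^{2/(\alpha-2)})$ if $\alpha>4$; none suffices if $\alpha\le4$ |
| any, of full row rank | given | $O(p^{2/(\alpha-1)})$ if $\alpha>3$; always $\Omega(p^{1/(\alpha-1)})$ |
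| invertible lower triangular | unknown | $\Theta(\log p)$ for every $\alpha>2$ |

Park et al. (2021, Section 3.3) attribute the extra cost of directed graphs to the ordering. The first two rows prove such a separation in our setting. With four moments, $O(p^{2/3})$ observations determine all parents from the ordering, yet no estimator reliably finds the ordering at any sample size.

Section 2 sets up the model. Section 3 gives the algorithms, their guarantees and comparisons with earlier work, and Section 4 lists what remains open. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G$ be a DAG on $V=\{1,\dots,p\}$. A set $S\subset V$ is *ancestral* if it contains the parents of its members. A node is *terminal* in $S$ if it has no child in $S$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The norm $\|H\|_\diamond$ is the larger of the maximum absolute row sum and the maximum absolute column sum of $H$. It is submultiplicative and bounds every $\ell_s\to\ell_s$ operator norm. The submatrix of $X$ with the first $r$ rows and the columns in $S$ is $X_{r,S}$.

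### 2.2 Linear Structural Equation Models with Mixed Samples

The rows of the latent matrix $Y\in\mathbb R^{N\times p}$ are independent copies of a vector $y$ satisfying
$$y_j=\sum_k\beta_{jk}y_k+\sigma_j\xi_j .$$
Here $B=(\beta_{jk})$ has $\beta_{jk}\ne0$ exactly when $k\to j$, and the $\xi_j$ are independent with mean zero and variance one. Put $F=(I-B)^{-1}\mathrm{diag}(\sigma_j)$, $\Sigma=FF^\top$ and $\Theta=\Sigma^{-1}$. Then $Y=\Xi F^\top$, where $\Xi$ has independent standardized entries. We observe
$$X=AY,\qquad A\in\mathbb R^{n\times N}\text{ deterministic, unknown, of rank }n. \tag{1}$$

Every observation still obeys the structural equations. The error series of node $j$ now has covariance $\sigma_j^2AA^\top$, where $AA^\top$ can be any positive definite matrix. Moving averages, random walks and unknown day-specific scales are examples.

### 2.3 Identifiability and Existing Algorithms

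Let $\Theta^S=(\Sigma_{SS})^{-1}$, the Schur complement of $\Theta$ onto $S$. Then $1/\Theta^S_{jj}$ is the residual variance in the linear regression of $y_j$ on the rest of $S$. If $S$ is ancestral and $j$ is terminal in $S$, then
$$\Theta^S_{jj}=\sigma_j^{-2},\qquad \Theta^S_{jk}=-\beta_{jk}\sigma_j^{-2}\quad(k\ne j). \tag{2}$$
Backward selection repeatedly removes the node with the largest residual variance and reads its parents from (2). Ghoshal and Honorio (2018) implement it with the CLIME estimator of Cai et al. (2011), and Park et al. (2021) with the lasso.

## 3. Algorithm

The first $r$ rows of $A$ factor as $QU^\top$, where $Q$ is invertible and $U\in\mathbb R^{N\times r}$ has orthonormal columns. Put $Z=U^\top\Xi$. Its columns $z_j$ are independent and centered, with identity covariance. For ancestral $S$,
$$X_{r,S}=QZ_SF_{SS}^\top . \tag{3}$$
The projection
$$P_{r,S}=X_{r,S}^\top(X_{r,S}X_{r,S}^\top)^{-1}X_{r,S}$$
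therefore does not depend on $Q$. We will show that, for $\alpha>4$, the matrix $P_{r,V}$ acts as an approximate inverse of $I+\Theta/g$ for some scalar $g>0$. The identity matrix can be subtracted, and backward selection is unaffected by $g$.

We use two subroutines. The constant $M$ is that of Section 3.1.1.

- **CLIME$(H,\lambda)$.** For each $a$, let $\hat\omega_a$ minimize $\|\omega\|_1$ subject to $\|H\omega-e_a\|_\infty\le\lambda$. Return the symmetric matrix whose $(a,b)$ entry is the smaller in absolute value of $(\hat\omega_a)_b$ and $(\hat\omega_b)_a$.
- **Backward$(\widehat\Theta)$.** Start with $S=V$. Let $\widehat\Theta^S$ be the Schur complement onto $S$, and choose $j\in S$ minimizing $\widehat\Theta^S_{jj}$. Declare $k\in S\setminus\{j\}$ a parent of $j$ if $|\widehat\Theta^S_{jk}|>\widehat\Theta^S_{jj}/(2M)$. Delete $j$ and repeat.

> **Algorithm 1 (arbitrary mixing).**
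> Set $r=\min(n,\lfloor c_0p\rfloor)$. Return Backward$(\mathrm{CLIME}(P_{r,V},\lambda)-I)$.

> **Algorithm 2 (arbitrary mixing, ordering $1,\dots,p$ given).**
> Let $q_0$ be the least of $1,2,4,\dots$ that is at least $\log\log p$. For each $j\ge2$, put $S=\{1,\dots,j-1\}$.
> 1. If $|S|\ge q_0$, let $q$ be the power of two with $q\le|S|<2q$. Set $r=\min(n,\lfloor c_0q\rfloor)$ and $W=(X_{r,S}X_{r,S}^\top)^{-1}$.
> 2. Otherwise set $r=\min(n,\lceil\log p\rceil)$ and $W=(X_{r,V}X_{r,V}^\top)^{-1}$.
> 3. Let $\hat\beta_j$ minimize $\|W^{1/2}(X_{r,j}-X_{r,S}b)\|^2$ over $\|b\|_1\le M$. Declare $k$ a parent of $j$ if $|\hat\beta_{jk}|>1/(2M)$.

> **Algorithm 3 (lower triangular mixing).**
> Apply Gram–Schmidt, in order, to the first $r=\lceil C_0\log p\rceil$ rows of $X$. Scale the resulting rows $\hat y_t$ to length $\sqrt p$. Let $\psi$ clip a number to $[-\tau,\tau]$, and set $\widehat\Sigma_{ab}=r^{-1}\sum_t\psi(\hat y_{ta})\psi(\hat y_{tb})$. Return Backward$(\mathrm{CLIME}(\widehat\Sigma,\lambda))$.

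The tuning constants $c_0,C_0,\lambda,\tau$ depend only on $\alpha$ and $M$ and are fixed in the proofs. If a step is undefined, the algorithm returns the empty graph.

### 3.1 Theoretical Guarantees

#### 3.1.1 Assumptions

Fix $\alpha>2$ and $M\ge1$.

**Assumption 1 (Moments).** $\mathbb E|\xi_j|^\alpha\le M$ for all $j$.

**Assumption 2 (Bounded Effects).** $\|I-B\|_\diamond\le M$, $\|(I-B)^{-1}\|_\diamond\le M$, and $1/M\le\sigma_j^2\le M$ for all $j$.

**Assumption 3 (Minimum Signal).** Every non-zero weight satisfies $|\beta_{jk}|\ge1/M$.

**Assumption 4 (Backward Selection).** If $S$ is ancestral and $\ell\in S$ is not terminal, then $\Theta^S_{\ell\ell}\ge\min_{j\in S}\Theta^S_{jj}+1/M$.

Assumption 4 is the backward condition of Park et al. (2021), stated for linear residual variances and for every set the algorithm may visit. Equal error variances imply it after enlarging $M$. By Assumptions 2 and 3, each row and column of $I-B$ has at most $M^2$ non-zero entries, so degrees are bounded. We assume neither faithfulness nor incoherence.

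Below, $c$ and $C$ are positive constants depending only on $(\alpha,M)$, and $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. A term $o(1)$ tends to zero as $p\to\infty$, uniformly over the model, $n$ and $A$. The lower bounds require $M\ge M_0(\alpha)$, a constant large enough for the class to contain our examples.

#### 3.1.2 Main Result

Let $\mathcal R(n,p)=\inf_{\widehat G}\sup\Pr(\widehat G\ne G)$. The supremum runs over all models satisfying Assumptions 1–4 and all $N$ and $A$ in (1).

**Theorem 5 (Minimax Error).** *Let $\alpha>2$, $M\ge M_0(\alpha)$, $n\ge1$, $p\ge2$ and $h=\min(n,p)$. Then*
$$\tfrac1{17}\min\{1,\ p\,h^{1-\alpha/2}\}\ \le\ \mathcal R(n,p)\ \le\ C\,p\,h^{1-\alpha/2}.$$
*Algorithm 1 attains the upper bound. The lower bound holds even when $A$ is square, all errors have the same distribution, and the skeleton of $G$ is a known matching.*

**Corollary 6 (Four-Moment Threshold).** *Let $M\ge M_0(\alpha)$. If $\alpha\le4$, then $\mathcal R(n,p)\ge1/17$ for all $n$ and all $p\ge2$. If $\alpha>4$ and $\eta\in(0,1/17)$ is fixed, then for large $p$ the least $n$ with $\mathcal R(n,p)\le\eta$ has order $p^{2/(\alpha-2)}$.*

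The corollary follows because $h\le p$. Two effects produce the threshold. After mixing, one error of size $\sqrt h$ cannot be told apart from a larger error variance, so it can reverse an edge. Moreover, observations beyond the first $p$ can be made uninformative.

A larger error variance does not change regression coefficients. A false parent instead arises from two large errors in the same latent sample, which is a rarer event.

**Theorem 7 (Ordering Given).** *Under (1) and Assumptions 1–3 with $\alpha>3$, Algorithm 2 satisfies*
$$\Pr(\widehat G\ne G)\le Cp^2n^{1-\alpha}+o(1).$$
*Conversely, in the setting of Theorem 5, every estimator that is given the ordering has worst-case error at least $\frac1{22}\min\{1,p\,h^{1-\alpha}\}$.*

If each observation mixes only present and past samples, the latent samples can be separated again and large errors can be clipped.

**Theorem 8 (Lower Triangular Mixing).** *Suppose Assumptions 1–4 hold with $\alpha>2$, and $A$ is square, lower triangular and invertible. If $n\ge C_0\log p$, then Algorithm 3 satisfies $\Pr(\widehat G\ne G)=o(1)$. For $M\ge M_0(\alpha)$, order $\log p$ is necessary even when $A=I$.*

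### 3.2 Computational Complexity

Algorithms 1 and 3 solve $p$ linear programs with $O(p)$ variables and constraints, and use $O(p^3)$ further arithmetic operations. Algorithm 2 solves $p-1$ convex quadratic programs. None of them searches over parent sets.

### 3.3 Comparisons to Other Works

Take $\alpha=4m$. Our exponents of $p$ are $1/(2m-1)$ for the graph, when $m>1$, and $2/(4m-1)$ given the ordering. The corresponding exponents of Park et al. (2021) are $2/m$ and $1/m$, and Ghoshal and Honorio (2018) also obtain $2/m$. Those results require independent samples. On the other hand, they allow the degree to grow, and their regularity conditions differ from Assumption 2.

The logarithmic rates of Gao et al. (2022) and Daskalakis et al. (2025) concern independent, light-tailed samples. Li et al. (2019) treat dependent Gaussian samples, with guarantees when the ordering and the network among the samples are known. Rathod et al. (2026) find a kurtosis penalty for covariance-based causal discovery. Theorem 5 applies to all estimators, and its penalty is a power of $p$.

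The closest work is Shah et al. (2020), who introduced the projection $P$ as a covariance estimator and noted its invariance to mixing. Their bound contains a bias of order $n/p$, and they allow arbitrary tails when the standardized latent rows are spherically symmetric. Theorem 5 shows that this immunity to heavy tails cannot extend to independent errors, for any method.

The formula $\mathbb EP\approx(I+\Theta/g)^{-1}$ is due to Dereziński et al. (2020) for independent, light-tailed rows. We need an entrywise version for dependent rows and as few as $3+\varepsilon$ moments. The weight $W$ in Algorithm 2 is the preconditioner of Jia and Rohe (2015).

## 4. Discussion and Future Works

Several questions remain. With the ordering given, our exponents $1/(\alpha-1)$ and $2/(\alpha-1)$ do not match, and we do not know whether recovery is possible for $2<\alpha\le3$. We have not tracked the dependence on the degree or the margins, and we report no experiments. Finally, the lower bounds use worst-case matrices $A$. They do not show that a known or stationary filter is harmful.

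## Appendix A. Proof for Theorem 5

### A.1 Upper Bound

We may assume $p\ge2/c_0$ and $x:=pr^{1-\alpha/2}\le1$, since otherwise the bound is trivial for large $C$. Then $r\ge c_0h/2$ and $p^2r^{1-\alpha}=x^2/r\le x$. Hence both parts of Proposition 9, with $S=V$, hold with probability at least $1-C_\varepsilon x$.

Let $\lambda$ be the bound $C\varepsilon$ in Proposition 9(a). The matrix $\Omega$ there has at most $M^4$ non-zero entries per column, and $g\|\Omega\|_\diamond\le C$. By Proposition 10(a), the CLIME output satisfies $g\|\widehat\Omega-\Omega\|\le C\varepsilon$. For small $\varepsilon$ we also have
$$\|g(\Omega-I)-\Theta\|=\|F^{-\top}\mathrm{diag}(g/g_j-1)F^{-1}\|\le C\varepsilon .$$
So $\|g(\widehat\Omega-I)-\Theta\|\le C\varepsilon$. Fix $\varepsilon$ small enough for Proposition 10(b) to apply. ∎

### A.2 Lower Bound

**A hidden large error.** Let $u>0$ and $0<\rho\le1/(hp)$. Let all errors be independent copies of
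$$\nu+b\sqrt u\,\zeta .$$
Here $\nu\sim N(0,1)$, $b\sim\mathrm{Bernoulli}(\rho)$ and $\zeta$ are independent, and $\zeta$ is symmetric with $\zeta^2\sim\chi^2_h$. The variance is $1+\rho uh$. The $\alpha$-th absolute moment is at most $1+\rho(uh)^{\alpha/2}$ times a constant depending only on $\alpha$.

First let $n=N=h$, and draw $A$ uniformly from the orthogonal group. An average over $A$ bounds the worst case from below. Consider the event that exactly one of the $hp$ indicators $b$ equals one, and that it lies in a specified column. Its probability is
$$h\rho(1-\rho)^{hp-1}\ge h\rho/e .$$

Condition on this event. The Gaussian part of the error matrix, multiplied by $A$, is a standard Gaussian matrix independent of $A$. The large error, in row $t$ say, adds $\sqrt u\,\zeta Ae_t$ to the specified column. Since $Ae_t$ is uniform on the sphere, this vector is $N(0,uI_h)$. We conclude:

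$(\star)$ *Given this event, $X$ consists of $h$ independent Gaussian samples from the SEM with weights $B$, with error variance $1+u$ in the specified column and $1$ elsewhere.*

**Reversing an edge.** Take $u=1/3$ and $\rho=\min\{(hp)^{-1},h^{-\alpha/2}\}$. Form $\lfloor p/2\rfloor$ disjoint pairs. Join each by an edge of weight $1/2$, directed by an independent fair coin. The common error variance lies in $[1,2]$, the $\alpha$-th moment is bounded in terms of $\alpha$, and the gap in Assumption 4 is at least $1/8$. Thus Assumptions 1–4 hold for $M\ge M_0(\alpha)$.

Let $\mathcal E_i$ be the above event for the parent node of pair $i$. These events are disjoint, and each is independent of the coins. By $(\star)$, given $\mathcal E_i$, pair $i$ has covariance
$$\begin{pmatrix}4/3&2/3\\2/3&4/3\end{pmatrix}$$
in either direction. Its coin is then independent of $X$, so any estimator, even a randomized one, errs with conditional probability at least $1/2$. The total error probability is at least
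$$\frac12\Big\lfloor\frac p2\Big\rfloor\frac{h\rho}{e}\ge\frac{hp\rho}{6e}\ge\frac1{17}\min\{1,p\,h^{1-\alpha/2}\}.$$

**More than $p$ observations.** For $n>p$, take $N=n$ and
$$A=\begin{pmatrix}O&0\\ \Gamma O&\delta I_{n-p}\end{pmatrix},\qquad\delta>0,$$
where $O$ is a uniform orthogonal $p\times p$ matrix and $\Gamma$ is an independent standard Gaussian matrix. The observed blocks are $X_1=OY_1$ and $X_2=\Gamma X_1+\delta Y_2$.

The errors have a density, so $X_1$ is almost surely invertible. Given $(X_1,Y_2)$, the block $X_2$ is therefore a non-degenerate Gaussian with mean $\delta Y_2$. By dominated convergence, as $\delta\to0$ the law of $(X_1,X_2)$ converges in total variation to that of $(X_1,\Gamma X_1)$, under each of the finitely many models. The limit can be simulated from $X_1$ alone. Hence the lower bound for $p$ observations also holds for $n$. ∎

## Appendix B. Proof for Theorem 7

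**Upper bound.** We may assume that $p$ is large and $p^2n^{1-\alpha}\le1$. Fix $j$, let $\beta_j=(\beta_{jk})_{k\in S}$, and put $v=\hat\beta_j-\beta_j$. The true vector is feasible, so $\|v\|_1\le2M$ and
$$\|W^{1/2}X_{r,S}v\|^2\le4M\sigma_j\|X_{r,S}^\top WQz_j\|_\infty. \tag{4}$$
We show that $\|v\|_\infty\le C\sqrt\varepsilon$ for all $j$ with the claimed probability. For a small fixed $\varepsilon$, thresholding is then correct.

*Case $|S|\ge q_0$.* Put $R=(Z_SF_{SS}^\top F_{SS}Z_S^\top)^{-1}$. By (3), $X_{r,S}^\top WQz_j=F_{SS}Z_S^\top Rz_j$. Since $z_j$ is independent of $Z_S$, Lemma 13 bounds the right side of (4) by $C\varepsilon r/q$, except with probability $C_\varepsilon qr^{1-\alpha}$.

Let $S'=\{1,\dots,\min(2q,p)\}$ and $P=P_{r,S'}$, and pad $v$ with zeros. Adding columns decreases $W$ in the positive semidefinite order, so $v^\top Pv\le C\varepsilon r/q$. On the event of Proposition 9(a) for $S'$,
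$$(\Omega P\Omega)_{aa}\le\|\Omega P\|_{\max}\|\Omega\|_\diamond\le Cq/r .$$
The Cauchy–Schwarz inequality now gives
$$|v_a|\le\|\Omega P-I\|_{\max}\|v\|_1+\sqrt{(\Omega P\Omega)_{aa}\,v^\top Pv}\le C\sqrt\varepsilon .$$

Each $q$ involves at most $q$ nodes and one set $S'$. Summing $C_\varepsilon(q^2r^{1-\alpha}+qr^{-\alpha/2})$ over powers of two in $[q_0,p]$ bounds the failure probability by
$$C_\varepsilon\big(p^2n^{1-\alpha}+pn^{-\alpha/2}+q_0^{3-\alpha}+q_0^{1-\alpha/2}\big).$$
The last three terms are $o(1)$, because $\alpha>3$ and $pn^{-\alpha/2}\le n^{-1/2}\le p^{-1/(\alpha-1)}$.

*Case $|S|<q_0$.* Here $r=\lceil\log p\rceil$. Apply Lemma 11 to $\|Zw\|^2$ for $w=e_a$ and $w=(e_a\pm e_b)/\sqrt2$. Except with probability $C_\varepsilon q_0^2r^{1-\alpha/2}=o(1)$, we obtain $|z_a^\top z_b/r-\mathbf 1_{a=b}|\le\varepsilon$ for all $a,b\le q_0$.

Let $T=F^\top F$. By Lemma 14, with probability $1-o(1)$ the leading $q_0\times q_0$ block of $(\operatorname{tr}T/r)Z^\top(ZTZ^\top)^{-1}Z$ is then entrywise within $3\varepsilon$ of the identity. With $w=F_{SS}^\top v$, inequality (4) yields $\|w\|^2-3\varepsilon\|w\|_1^2\le C\varepsilon$. Since $\|w\|_1\le C$, again $\|v\|_\infty\le C\sqrt\varepsilon$.

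**Lower bound.** Use Appendix A.2 with $u=h$ and $\rho=\min\{(hp)^{-1},h^{-\alpha}\}$. The error variance again lies in $[1,2]$, and $\rho(uh)^{\alpha/2}\le1$. Coin $i$ now decides whether the edge $2i-1\to2i$, of weight $1/2$, is present. Let $\mathcal E_i$ place the large error in column $2i$.

Given $\mathcal E_i$ and the other coins, $(\star)$ shows that the two possible laws have Kullback–Leibler divergence $h/(8(1+h))\le1/8$. By Pinsker's inequality the conditional error is at least $3/8$. The total error is at least $hp\rho/(8e)$, which gives the claim. The case $n>p$ is reduced to $n=p$ as before. ∎

## Appendix C. Proof for Theorem 8

Since $A$ is lower triangular and invertible, Gram–Schmidt gives the same unit vectors for $X$ as for $Y$, up to signs. The signs do not affect $\widehat\Sigma$, because $\psi$ is odd. We may therefore work with the first $r$ rows $y_1,\dots,y_r$ of $Y$.

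With probability $1-o(1)$, the following hold.

1. Their Gram matrix is $(\operatorname{tr}\Sigma)(I+\Delta)$ with $\|\Delta\|=o(1)$, by Lemma 14.
2. $|y_s^\top y_t|\le r^2\sqrt p$ for all $s\ne t$, because each product is centered with variance $\operatorname{tr}\Sigma^2\le Cp$.
3. $|y_{ta}|\le rp^{1/\alpha}$ for all $t,a$, because $\mathbb E|y_{ta}|^\alpha\le C$.

The $t$-th Gram–Schmidt residual is $y_t-\sum_{s<t}\gamma_sy_s$. Its normal equations and the first two facts give $\|\gamma\|_1\le Cr^3p^{-1/2}$. So the residual has length $(1+o(1))\sqrt{\operatorname{tr}\Sigma}$. By the third fact, it differs from $y_t$ in each coordinate by at most $Cr^4p^{1/\alpha-1/2}=o(1)$.

Put $\mu=\sqrt{p/\operatorname{tr}\Sigma}\in[c,C]$. We have shown that $\hat y_{ta}=(1+o(1))\mu y_{ta}+o(1)$ uniformly. Hence
$$\widehat\Sigma_{ab}=\frac1r\sum_t\psi(\mu y_{ta})\psi(\mu y_{tb})+o(1).$$
The summands are independent and bounded by $\tau^2$, and their mean is within $C\tau^{2-\alpha}$ of $\mu^2\Sigma_{ab}$. Given $\varepsilon$, choose $\tau$ and then $C_0$ large. Hoeffding's inequality and a union bound give $\|\widehat\Sigma-\mu^2\Sigma\|_{\max}\le\varepsilon$ with probability $1-o(1)$.

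Then $\Omega=\Theta/\mu^2$ satisfies $\|\Omega\widehat\Sigma-I\|_{\max}\le C\varepsilon=:\lambda$. For a small fixed $\varepsilon$, Proposition 10 gives $\widehat G=G$.

For necessity, take the $p-1$ models with standard Gaussian errors and a single edge $1\to j$ of weight $1/2$. Each has divergence $n/8$ from the empty model. Fano's inequality bounds the error below by $1-(n/8+\log2)/\log(p-1)$. ∎

## Appendix D. Useful Propositions and their Proofs

Call a symmetric matrix $T$ *$\kappa$-regular* if $\|T\|_\diamond\le\kappa$ and $T\succeq I/\kappa$. For such $T$, and a matrix $Z$ with the matching number of columns, define
$$R=(ZTZ^\top)^{-1},\qquad T^{(a)}=T-\frac{Te_ae_a^\top T}{T_{aa}},\qquad R_a=(ZT^{(a)}Z^\top)^{-1},$$
$$x_a=ZTe_a/T_{aa},\qquad f_a=x_a^\top R_az_a .$$

Row and column $a$ of $T^{(a)}$ vanish, so $R_a$ does not involve $z_a$. The remaining block is a Schur complement of $T$ and is $(\kappa+\kappa^3)$-regular. Since $R^{-1}=R_a^{-1}+T_{aa}x_ax_a^\top$, we have $R_a-R=T_{aa}Rx_ax_a^\top R_a$. Applying this to $z_a$ gives the leave-one-out identity
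$$Rz_a+f_aRZTe_a=R_az_a. \tag{5}$$

**Proposition 9 (Shifted Inverse).** *There is $c_0\in(0,1)$ with the following property. Let $S$ be ancestral, $q=|S|$, $1\le r\le\min(n,c_0q)$ and $0<\varepsilon\le1$. Write $F$ for $F_{SS}$ and $P$ for $P_{r,S}$.*

*(a) Except with probability $C_\varepsilon(q^2r^{1-\alpha}+qr^{-\alpha/2})$, $P$ is defined and there are $g_j\ge cr/q$ such that*
$$\Omega=I+F^{-\top}\mathrm{diag}(1/g_j)F^{-1}\quad\text{satisfies}\quad\|\Omega P-I\|_{\max}\le C\varepsilon .$$

*(b) Outside a further event of probability $C_\varepsilon qr^{1-\alpha/2}$, there is $g\in[cr/q,Cr/q]$ with $\max_j|g_j/g-1|\le C\varepsilon$.*

**Proof.** Write $Z$ for $Z_S$. Since $S$ is ancestral, $\|F\|_\diamond,\|F^{-1}\|_\diamond\le M^{3/2}$, so $T=F^\top F$ is $M^3$-regular. Put
$$K=Z^\top RZ,\qquad g_j=z_j^\top R_jz_j,\qquad g=\operatorname{tr}R .$$
By (3), $P=FKF^\top$.

*Diagonal terms.* By Lemmas 12 and 11, except with probability
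$$Cqe^{-cq}+C(rq)^{1-\alpha/2}\le Cqr^{-\alpha/2},$$
we have $\|R\|\le\|R_j\|\le C/q$ for all $j$, and $\operatorname{tr}(ZZ^\top)\le2rq$. Then
$$Cr/q\ge\operatorname{tr}R_j\ge g\ge r^2/\operatorname{tr}(ZTZ^\top)\ge cr/q .$$

The bounds on $\|R_j\|$ and $\operatorname{tr}R_j$ concern only the columns other than $j$. Condition on those columns and apply Lemma 11 to a constant multiple of $qUR_jU^\top$. This gives $g_j\ge cr/q$ except with probability $Cr^{-\alpha/2}$. It also gives $|g_j-\operatorname{tr}R_j|\le C\varepsilon r/q$ except with probability $C_\varepsilon r^{1-\alpha/2}$.

The matrix $R_j-R$ has rank at most one and lies between $0$ and $R_j$, so $0\le\operatorname{tr}R_j-g\le C/q$. This proves (b) for $r\ge1/\varepsilon$. For smaller $r$, (b) is vacuous when $C_\varepsilon$ is large.

*Off-diagonal terms.* Put $\Lambda_{jb}=z_j^\top R_jz_b$. For each $j$, apply Lemma 13 to the other $q-1$ columns and the non-zero block of $T^{(j)}$. Except with probability $C_\varepsilon q^2r^{1-\alpha}$, we get $|\Lambda_{jb}|\le2\varepsilon r/q$ for all $b\ne j$. Consequently
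$$|f_j-g_j|=\Big|\sum_{b\ne j}\Lambda_{jb}T_{bj}/T_{jj}\Big|\le C\varepsilon r/q .$$

Multiplying (5) by $Z^\top$ and transposing gives $K+\mathrm{diag}(f_j)TK=\Lambda$. With $D=\mathrm{diag}(g_j)$, this becomes
$$(D^{-1}+T)K-I=D^{-1}\{\Lambda-D-\mathrm{diag}(f_j-g_j)TK\}.$$
Since $\|TK\|=\|F^\top PF^{-\top}\|\le C$, every entry on the right is at most $C\varepsilon$ in absolute value. Finally,
$$\Omega P-I=F^{-\top}\{(D^{-1}+T)K-I\}F^\top,$$
which proves (a). ∎

**Proposition 10 (Deterministic Recovery).**

*(a) Let $H$ and $\Omega$ be symmetric, let $\Omega$ have at most $M^4$ non-zero entries per column, and suppose $\|\Omega H-I\|_{\max}\le\lambda$. Then $\widehat\Omega=\mathrm{CLIME}(H,\lambda)$ satisfies $\|\widehat\Omega-\Omega\|\le4M^4\lambda\|\Omega\|_\diamond$.*

*(b) There is $c_*>0$, depending only on $M$, such that Backward$(\widehat\Theta)=G$ whenever $\widehat\Theta$ is symmetric and $\|g\widehat\Theta-\Theta\|\le c_*$ for some $g>0$.*

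**Proof.** (a) This is the argument of Cai et al. (2011). The column $\omega_a=\Omega e_a$ is feasible, so $\|\hat\omega_a\|_1\le\|\omega_a\|_1$. The identity
$$\hat\omega_a-\omega_a=(I-\Omega H)\hat\omega_a+\Omega(H\hat\omega_a-e_a)$$
bounds each entrywise error by $\delta=2\lambda\|\Omega\|_\diamond$. The $\ell_1$ inequality then bounds the mass of $\hat\omega_a$ outside the support of $\omega_a$ by $M^4\delta$. Symmetrization preserves both bounds, so $\|\widehat\Omega-\Omega\|_\diamond\le2M^4\delta$.

(b) The eigenvalues of $\Theta$ lie in $[M^{-3},M^3]$, so
$$(1-M^3c_*)\Theta\preceq g\widehat\Theta\preceq(1+M^3c_*)\Theta .$$
Schur complements preserve these inequalities. Hence $\|g\widehat\Theta^S-\Theta^S\|\le M^6c_*$ for every $S$.

Suppose the current $S$ is ancestral and $c_*$ is small. By Assumption 4 the selected node is terminal. By (2) its weights are estimated with error less than $1/(2M)$, so its parents are correct. Deleting it leaves an ancestral set, and induction completes the proof. ∎

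## Appendix E. Useful Lemmas and their Proofs

We use three classical inequalities for centered variables $w_t$.

- For martingale differences and $\gamma\ge2$, Burkholder's (1973) inequality followed by Minkowski's gives
$$\Big\|\sum w_t\Big\|_{L^\gamma}^2\le C_\gamma\sum\|w_t\|_{L^\gamma}^2. \tag{6}$$
- For independent variables and $1\le\gamma\le2$ (von Bahr and Esseen, 1965),
$$\mathbb E\Big|\sum w_t\Big|^\gamma\le2\sum\mathbb E|w_t|^\gamma. \tag{7}$$
- For independent variables and $\gamma\ge2$, the Fuk–Nagaev inequality (Nagaev, 1979) states
$$\Pr\Big(\Big|\sum w_t\Big|>x\Big)\le C_\gamma x^{-\gamma}\sum\mathbb E|w_t|^\gamma+2\exp\Big(-\frac{c_\gamma x^2}{\sum\mathbb Ew_t^2}\Big). \tag{8}$$

**Lemma 11 (Quadratic Forms).** *Let $\xi$ have independent standardized coordinates with $\mathbb E|\xi_t|^\alpha\le M$. Let $0\preceq H\preceq I$ and $\operatorname{tr}H\le r$, where $r\ge1$. For $0<\varepsilon\le1$ and $x\ge\varepsilon r$,*
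$$\Pr(\xi^\top H\xi-\operatorname{tr}H>x)\le C_\varepsilon rx^{-\alpha/2},\qquad\Pr(\xi^\top H\xi-\operatorname{tr}H<-\varepsilon r)\le C_\varepsilon r^{-\alpha/2}.$$

**Proof.** Apply (6) twice to the off-diagonal part $2\sum_t\xi_t\sum_{s<t}H_{st}\xi_s$. Its squared $L^\alpha$ norm is at most $C\operatorname{tr}H^2\le Cr$. So its absolute value exceeds $x/2$ with probability at most $Cr^{\alpha/2}x^{-\alpha}\le C_\varepsilon x^{-\alpha/2}$.

The diagonal terms $w_t=H_{tt}(\xi_t^2-1)$ satisfy $\sum\mathbb E|w_t|^{\alpha/2}\le Cr$. If $\alpha\le4$, the upper tail follows from (7). If $\alpha>4$, it follows from (8), since the variance is at most $Cr$ and $x^2/r\ge\varepsilon x$.

For the lower tail, choose $L=L(\alpha,M,\varepsilon)$ with $\mathbb E\min(\xi_t^2,L)\ge1-\varepsilon/4$. Hoeffding's inequality for $\sum H_{tt}\min(\xi_t^2,L)$ gives $\Pr(\sum w_t<-\varepsilon r/2)\le e^{-c_\varepsilon r}$. ∎

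For a unit vector $w$, $\|Zw\|^2$ is such a form in the entries of $\Xi$, with $H=ww^\top\otimes UU^\top$. Therefore
$$\Pr(\|Zw\|^2>x)\le Crx^{-\alpha/2}\qquad(x\ge2r). \tag{9}$$
Likewise, for $q$ columns, $\operatorname{tr}(ZZ^\top)$ is such a form with trace $rq$.

**Lemma 12 (Smallest Eigenvalue).** *If $Z$ has $q$ columns and $r\le cq$, then $ZZ^\top\succeq cqI$ with probability at least $1-e^{-cq}$.*

**Proof.** We use the small-ball method of Koltchinskii and Mendelson (2015). For a unit vector $v$, the variable $v^\top z_a$ has variance one and, by (6), bounded $L^\alpha$ norm. Hölder's inequality gives $\Pr(|v^\top z_a|\ge1/2)\ge\theta$ for a constant $\theta>0$.

The sets $\{z:|v^\top z|\ge1/2\}$ have VC dimension at most $Cr$. The expected largest deviation of their empirical frequencies is thus at most $C\sqrt{r/q}\le\theta/4$ (Vershynin, 2018, Theorem 8.3.23, whose symmetrization proof uses only independence). By the bounded differences inequality, with probability at least $1-e^{-\theta^2q/8}$ each of these sets contains at least $\theta q/2$ columns. Then $ZZ^\top\succeq(\theta q/8)I$. ∎

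**Lemma 13 (Cross Terms).** *Let $Z$ have $q$ columns, let $T$ be $\kappa$-regular, and let $z_0=U^\top\xi_0$ be a further independent column of the same kind. If $1\le r\le cq$ and $0<\varepsilon\le1$, then except with probability $C_\varepsilon qr^{1-\alpha}$ the matrix $R$ exists and*
$$\|Z^\top Rz_0\|_\infty\le\varepsilon r/q .$$
*The constants here may also depend on $\kappa$.*

**Proof.** Let $\mathcal F_a$ be the event that $R_a$ exists and $\|R_a\|\le C/q$. It is independent of $z_a$. By Lemma 12, $\mathcal F=\bigcap_a\mathcal F_a$ fails with probability at most $Cqe^{-cq}\le Cqr^{1-\alpha}$.

On $\mathcal F$ put $\Phi=URZ$, so that $(Z^\top Rz_0)_a=\sum_t\Phi_{ta}\xi_{0t}$. Let $|\cdot|_\alpha$ denote the entrywise $\ell_\alpha$ norm. We first prove
$$\mathbb E\big[\mathbf 1_{\mathcal F}|\Phi|_\alpha^\alpha\big]\le Crq^{1-\alpha}. \tag{10}$$

Let $u_t^\top$ be row $t$ of $U$, so $\|u_t\|\le1$ and $\sum_t\|u_t\|^2=r$. Identity (5) gives
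$$\Phi_{ta}=\Psi_{ta}-f_a(\Phi T)_{ta},\qquad\Psi_{ta}=u_t^\top R_az_a .$$
Call column $a$ *heavy* if $|f_a|>1/(2\kappa)$, and let $\Phi'$ consist of the heavy columns of $\Phi$. Use the last display for the other columns. Since $|\Phi T|_\alpha\le\kappa|\Phi|_\alpha$,
$$|\Phi|_\alpha\le|\Psi|_\alpha+\tfrac12|\Phi|_\alpha+|\Phi'|_\alpha .$$
It therefore suffices to prove (10) for $\Psi$ and for $\Phi'$.

For $\Psi$, condition on the columns other than $a$ and use (6). This gives $\mathbb E[\mathbf 1_{\mathcal F_a}|\Psi_{ta}|^\alpha]\le C\|u_t\|^\alpha q^{-\alpha}$. The sum over $t$ and $a$ is at most $Crq^{1-\alpha}$.

For $\Phi'$, note that $z_az_a^\top\preceq\kappa ZTZ^\top$, so $z_a^\top Rz_a\le\kappa$. On $\mathcal F$, every column thus satisfies
$$\sum_t|\Phi_{ta}|^\alpha\le\|Rz_a\|^\alpha\le(\kappa\|R\|)^{\alpha/2}\le Cq^{-\alpha/2}.$$
A heavy column on $\mathcal F$ has $\|x_a\|\|z_a\|\ge c'q$ for a constant $c'>0$. Recall that $x_a=ZTe_a/T_{aa}$, where $\|Te_a\|/T_{aa}\le\kappa^2$. If $r/q$ is small enough, (9) bounds the probability of this event by $Crq^{-\alpha/2}$. Summing over $a$ proves (10).

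Now condition on $Z$, on the event $\mathcal F$, and apply (8) with $\gamma=\alpha$ and $x=\varepsilon r/q$ to each coordinate of $Z^\top Rz_0$. By (10), the polynomial terms have total expectation at most
$$C_\varepsilon(q/r)^\alpha rq^{1-\alpha}=C_\varepsilon qr^{1-\alpha}.$$
Since $\|Rz_a\|\le C\|z_a\|/q$, the $a$-th exponential term is at most $2\exp(-c_\varepsilon r^2/\|z_a\|^2)$. Let $E$ be an independent standard exponential variable. By (9),
$$\mathbb E\,e^{-c_\varepsilon r^2/\|z_a\|^2}=\Pr\big(\|z_a\|^2>c_\varepsilon r^2/E\big)\le e^{-c_\varepsilon r/2}+Cr\,\mathbb E\Big(\frac{E}{c_\varepsilon r^2}\Big)^{\alpha/2}\le C_\varepsilon r^{1-\alpha}.$$
Summing over $a$ finishes the proof. ∎

**Lemma 14 (Few Rows).** *Let $Z$ have all $p$ columns, $T=F^\top F$ and $r=O(\log p)$. Then $\mathbb E\|ZTZ^\top/\operatorname{tr}T-I\|=o(1)$.*

**Proof.** Put $\gamma=\min(\alpha,4)/2>1$. Entry $(s,t)$ of $ZTZ^\top-(\operatorname{tr}T)I$ equals
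$$\sum_jT_{jj}(Z_{sj}Z_{tj}-\mathbf 1_{s=t})+\sum_{j\ne k}T_{jk}Z_{sj}Z_{tk}.$$
By (6) and (7), the first sum has $L^\gamma$ norm at most $Cp^{1/\gamma}$. The second has second moment at most $2\operatorname{tr}T^2\le Cp$. Since $\operatorname{tr}T\ge cp$, the expectation in the lemma is at most $Cr^2p^{1/\gamma-1}=o(1)$. ∎
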